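# The Computational Limit of Loss Estimation for Divide-and-Conquer Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide whether a divide-and-conquer kernel ridge regression (d-KRR) has used too many partitions, one must estimate its loss. Distributed generalized cross-validation does this up to an additive constant, but it reads order $N^2$ entries of the kernel matrix. We determine how many entries are needed. For kernels with polynomially decaying eigenvalues and errors of smoothness $s>1/2$, the smallest loss that can be detected or estimated from $N$ observations and $Q$ kernel evaluations is
$$N^{-4s/(4s+1)}+Q^{-4s/(4s+3)},$$
up to logarithmic factors. The lower bound holds for every polynomial decay rate and for all algorithms, including those that choose each evaluation after seeing the responses and all earlier answers. Hence no method with linear cost can validate a rate-optimal fit, and the known computational limit of divide-and-conquer testing binds every kernel algorithm.

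## 1 Introduction

Kernel methods are expensive on large samples, and divide-and-conquer is among the simplest remedies. Let $(x_i,y_i)$, $i=1,\dots,N$, be independent and identically distributed, with
$$y_i=f_0(x_i)+\varepsilon_i .$$
The d-KRR estimator of Zhang, Duchi and Wainwright (2015) splits the sample into $m$ subsets, computes a kernel ridge fit $\widehat f_k$ on each, and returns $\bar f=m^{-1}\sum_k\widehat f_k$. This takes $N^2/m$ kernel evaluations. As $m$ grows, the accuracy stays at the minimax level up to a breaking point and then deteriorates (Shang and Cheng, 2017).

The breaking point depends on $f_0$, so it has to be found from the data. Xu, Shang and Cheng (2019) introduced distributed generalized cross-validation (dGCV) and proved that it tracks the loss of $\bar f$. They suggested lowering $m$ until the score levels off, and left the justified detection of the breaking point as an open problem. However, their score costs order $N^2$ evaluations. Since the purpose of partitioning is to save computation, a basic question lies behind their problem: how much computation does it take to learn whether a fit is good?

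In this paper we answer that question when cost is measured in kernel evaluations. With $Q$ evaluations, the optimal accuracy is, up to logarithmic factors,
$$\delta_{N,Q}=N^{-4s/(4s+1)}+Q^{-4s/(4s+3)}.\tag{1}$$
The first term is the classical testing rate (Ingster and Suslina, 2003). Our main contribution is the lower bound giving the second term.

Earlier limits for testing concern particular algorithms. Shang and Cheng (2017) and Liu, Shang and Cheng (2018) bound the number of partitions for a divide-and-conquer Wald test. Schrab et al. (2022) give achievable trade-offs for incomplete U-statistics. Lower bounds for arbitrary algorithms were proved by Cesa-Bianchi, Mansour and Shamir (2015) and by Fernández, Woodruff and Yasuda (2019). These concern solving the fitting problem, and they use block-diagonal matrices, on which detection is cheaper than (1) indicates. Our hard matrices are Gram matrices of Gaussian vectors. Brennan, Bresler and Huang (2021) studied such matrices observed on a set of entries fixed in advance, whereas we allow the set to be chosen adaptively.

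Section 2 sets up the model of computation. Section 3 defines a score that estimates the loss. Section 4 shows that the score is optimal and draws consequences for the number of partitions. Section 5 discusses the scope of the results, and the Appendix contains the proofs.

## 2 Kernel Regression with a Budget of Evaluations

Let the kernel have the expansion $K(x,z)=\sum_j\mu_j\psi_j(x)\psi_j(z)$, where $\mu_1\ge\mu_2\ge\cdots$ and the $\psi_j$ are orthonormal in $L^2(\mathbb P_X)$. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\mathbf K=[K(x_i,x_l)]$ for the kernel matrix. We study polynomial decay, $\mu_j\asymp j^{-b}$, which includes the smoothing spline kernels.

Let $g$ be the fit to be assessed. It is a fixed function, for example a d-KRR fit from an independent sample. Its loss is
$$L(g)=\int\{g(x)-f_0(x)\}^2\,d\mathbb P_X(x).$$

An *algorithm with budget $Q$* is given the residuals $y_i-g(x_i)$ and may know the function $K$. It has access to the covariates only by requesting entries of $\mathbf K$, at most $Q$ times. Each request may depend on the residuals, the earlier answers and auxiliary randomness. Answers are exact, and all other computation is free. Divide-and-conquer methods, Nyström methods, leverage score sampling and incomplete U-statistics are all algorithms of this kind.

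## 3 Loss Estimation

### 3.1 The Cost of the dGCV Score

The numerator of dGCV is the mean squared residual of $\bar f$ on $N_w$ validation points. Since $\bar f$ has $N$ kernel terms, this takes $NN_w$ evaluations, and the theory of Xu et al. (2019) requires $N_w\asymp N$. The score also contains the unknown noise level. It can therefore rank fits that have been computed, but it does not reveal whether all of them are poor.

### 3.2 A Split-Residual Score

We remove the noise level by correlating smoothed residuals from two disjoint subsets. This follows the use of quadratic functionals for loss estimation by Robins and van der Vaart (2006), combined with a Nyström approximation (Bach, 2013). The saving comes from the fact that a squared norm in dimension $D$ can be estimated from order $\sqrt D$ observations (see Kong and Valiant, 2018).

Fix a relative accuracy $\eta\in(0,1/2]$. With $b$, $s$ and $c_0$ as in the conditions of Section 4.1, put
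$$D=\big\lceil\min\{N^{2/(4s+1)},Q^{2/(4s+3)}\}\big\rceil,\qquad \lambda=\frac{\eta D^{-b}}{10c_0},$$
$$n_0=\lceil D\log^3N\rceil,\qquad n_1=\big\lfloor\min\{N/3,\;Q/(4n_0)\}\big\rfloor .$$
Take disjoint subsets $S_0,S_1,S_2$ of the sample, of sizes $n_0,n_1,n_1$. Let $\mathbf K_{00}$ be the kernel matrix of $S_0$ and let $\mathbf k(x)=(K(x_i,x))_{i\in S_0}$. Define
$$\mathbf t_a=\frac1{n_1}\sum_{i\in S_a}\{y_i-g(x_i)\}\mathbf k(x_i),\qquad
\widehat L=n_0\,\mathbf t_1^T\mathbf K_{00}^{+}(\mathbf K_{00}+n_0\lambda\mathbf I)^{-1}\mathbf t_2,\tag{2}$$
where $a=1,2$ and $^+$ denotes the pseudo-inverse.

### 3.3 Computational Complexity

The score uses $n_0^2+2n_0n_1$ kernel evaluations and $O(n_0^3+n_0n_1)$ arithmetic operations. Since $D^2=O(Q^{4/5})$ for $s>1/2$, it stays within any budget $Q$ that grows polynomially in $N$.

When $g=\bar f$, the residuals need not be computed exactly. One may replace $\bar f(x_i)$ by $\widehat f_{k}(x_i)$, with $k$ drawn uniformly and independently for each $i$. If the local fits are bounded, this only adds centered noise of bounded variance, which the theory below allows. It costs $2n_1N/m$ further evaluations, which is $O(Q)$ when $N/m\le n_0$.

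## 4 Asymptotic Properties

Throughout, $N\to\infty$. In Theorems 1 and 2 we assume $N^{a}\le Q\le N^2$ for some fixed $a>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants that do not depend on $N$ or $Q$.

### 4.1 Asymptotic Optimality of the Score

Fix $b>1$, $s>1/2$, $c_0\ge2^{b+1}$ and $c_1,c_2\ge1$. We consider all models satisfying the following conditions.

**[C1]** $c_0^{-1}j^{-b}\le\mu_j\le c_0j^{-b}$ and $\mathbb E\exp\{\psi_j^2(x_1)/c_0\}\le2$ for all $j$.

**[C2]** $f_0-g=\sum_j\vartheta_j\psi_j$ with $\sum_jj^{2s}\vartheta_j^2\le c_1$.

**[C3]** $\mathbb E(\varepsilon_i\mid x_i)=0$ and $\mathbb E(\varepsilon_i^2\mid x_i)\le c_2$.

Condition C1 covers both uniformly bounded and Gaussian eigenfunctions. Condition C2 is the usual source condition, and for $s=b/2$ it says that $\|f_0-g\|_{\mathcal H}$ is bounded. In that form it holds for d-KRR on both sides of the breaking point. Indeed, let $f_0\in\mathcal H$ and use a penalty $\lambda'\asymp N^{-b/(b+1)}$. The noiseless part of each local fit has norm at most $\|f_0\|_{\mathcal H}$, and the noise adds at most $c_2(N\lambda')^{-1}\sum_j\mu_j/(\mu_j+\lambda')=O(1)$ to $\mathbb E\|\bar f\|_{\mathcal H}^2$. Hence $\|\bar f\|_{\mathcal H}=O_{\mathbb P}(1)$ for every $m$.

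**Theorem 1.** *Under C1–C3, for all large $N$, the score (2) uses at most $Q$ evaluations and satisfies*
$$|\widehat L-L(g)|\le\eta L(g)+C\delta_{N,Q}\log^4N$$
*with probability at least $0.9$.*

**Theorem 2.** *Let $g=0$. There are a constant $c>0$ and a single kernel $K$ with the following property. Consider the models that use this kernel and satisfy C1–C3 with Gaussian errors, and the hypotheses*
$$H_0:\ L(g)=0\qquad\text{and}\qquad H_1:\ L(g)\ge c\,\delta_{N,Q}\log^{-7}N.$$
*For every test with budget $Q$, the two worst-case error probabilities sum to at least $1-o(1)$. In particular, no algorithm with budget $Q$ satisfies the conclusion of Theorem 1 with remainder $\delta_{N,Q}\log^{-8}N$.*

Both theorems are proved in the Appendix.

### 4.2 A Lower Bound for Gaussian Gram Matrices

Theorem 2 comes from an explicit model. Let $\mu_1=1$, and let $\mu_j=p^{-b}$ for $j\in(p,2p]$, where $p=1,2,4,\dots$. On sequences, put $K(x,z)=\sum_j\mu_jx_jz_j$. Let $D$ be a power of two, and identify $\theta\in\mathbb R^D$ with a sequence supported on $(D,2D]$. Under $\mathbb P_\theta$, let
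$$y_i\sim N(0,1),\qquad x_i=z_i+y_i\theta,\tag{3}$$
where the $z_i$ are independent standard Gaussian sequences, independent of the $y_i$. This is a regression model with
$$f_0(x)=\frac{\theta^Tx}{1+|\theta|^2},\qquad \varepsilon_i\sim N\Big(0,\frac1{1+|\theta|^2}\Big).$$
The *transcript* of an algorithm consists of the responses, the requests and the answers.

**Theorem 3.** *Let $\log^8N\le D\le N$, and suppose that*
$$\rho\sqrt D\log N\to0,\qquad \frac{\rho^2\min\{N,Q/D\}}{\sqrt D}\log^6N\to0.\tag{4}$$
*Let $\bar{\mathbb P}$ be the average of $\mathbb P_\theta$ over $\theta\in\{\pm\rho/\sqrt D\}^D$. Then, uniformly over algorithms with budget $Q$, the total variation distance between the laws of the transcript under $\bar{\mathbb P}$ and $\mathbb P_0$ tends to zero.*

Thus detecting a signal of squared norm $\rho^2$ near the $D$th eigenfunction takes about $D^{3/2}/\rho^2$ evaluations. For comparison, take a block-diagonal kernel with $D$ equal blocks and block means $\pm\rho$. There $O(D/\rho^2)$ entries of one column suffice, because they locate order $\rho^{-2}$ members of a single block.

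In model (3), a column is dominated by the leading features. Under polynomial decay, however, these features hide the signal only partly, and every answer leaks some information. The proof must show that no adaptive strategy can concentrate these leaks.

To do so, we insert the signal and move the leading features so that every requested entry is unchanged. The move creates a quadratic error, which we pass to a fresh group of features, and we repeat this $O(\log N)$ times. The resulting likelihood ratios integrate to at most one, and this fact controls their curvature however the requests were chosen. The experiment then turns out to be essentially no more informative than a Gaussian shift with precision $Q/D$, up to logarithms.

**Remark 1.** Suppose $\rho^2=o(N^{-1/2})$. Then Theorem 3 remains true with a known design distribution and a known noise level. Indeed, the model $x_i=z_i$, $y_i=\theta^Tx_i+\varepsilon_i$ with $\varepsilon_i\sim N(0,1)$ has Kullback–Leibler divergence $O(\rho^4)$ from (3) per observation. This covers the limits for validation, testing and stopping in the next subsection.

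### 4.3 Consequences for the Number of Partitions

Solving (1) for $Q$ gives the first and third rows of the following table, up to logarithmic factors. The second row uses the breaking point $m\asymp N^{2s/(2s+1)}$ found for splines by Shang and Cheng (2017).

| Task | Kernel evaluations | For $s=2$ |
|---|---|---|
| Validate a fit at the minimax accuracy $N^{-2s/(2s+1)}$ | $N^{(4s+3)/(4s+2)}$ | $N^{11/10}$ |
| Compute d-KRR at its breaking point | $N^{(4s+4)/(4s+2)}$ | $N^{6/5}$ |
| Test at the optimal rate $N^{-4s/(4s+1)}$ | $N^{(4s+3)/(4s+1)}$ | $N^{11/9}$ |
| Evaluate dGCV | $N^2$ | $N^2$ |

Detecting that $m$ is too large is therefore polynomially cheaper than computing d-KRR at its breaking point, yet it cannot be done at linear cost.

Shang and Cheng (2017) also showed that their spline test stays optimal exactly up to $m\asymp N^{(4s-1)/(4s+1)}$. At that point $N^2/m$ equals the entry in the third row. The limit they found for one test is thus the limit for all algorithms over the class C1–C3.

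Finally, consider procedures that begin with a large $m$ and decide from the data when to stop.

**Corollary 1.** *A procedure receives $N$ labeled and $N$ unlabeled points, makes a data-dependent number of kernel evaluations, and predicts $f_0$ at the unlabeled points. Fix $A>0$. Suppose that, in every model satisfying C1–C3 with $g=0$, its average squared error is at most $AN^{-2s/(2s+1)}$ with probability at least $0.9$. Then under $\mathbb P_0$, where $f_0=0$, it makes more than $N^{(4s+3)/(4s+2)}\log^{-7}N$ evaluations with probability at least $0.9-o(1)$.*

If a larger smoothness $t$ were known, d-KRR at its breaking point would cost $N^{1+1/(2t+1)}$. By Corollary 1, no procedure that remains valid at smoothness $s$ can attain this cost when $t>2s+1/2$. Blanchard, Hoffmann and Reiß (2018) found the same boundary for residual-based stopping of a truncated singular value decomposition.

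## 5 Discussion

We have determined, up to logarithmic factors, the trade-off between kernel evaluations and the accuracy of loss estimation and testing. The optimal method concentrates its budget on one narrow rectangle of the kernel matrix, and adaptive choice of entries cannot improve the exponent.

The lower bound is a worst-case statement over C1–C3 for algorithms that work through kernel values. It does not restrict solvers that exploit the coordinates of the covariates, such as banded solvers for univariate splines. We have not closed the logarithmic gap, treated $s\le1/2$, or studied the score numerically.

The proof of Theorem 3 uses only that $\max_i|y_i|\le2\sqrt{\log N}$. Taking $y_i=\pm1$ therefore gives the same bound for all kernel two-sample tests between the two Gaussian populations in (3).

## Appendix

Write $\ell=\log N$, and take $N$ large.

**Proof of Theorem 1.** Put $\eta'=\eta/10$, $\phi(x)=(\sqrt{\mu_j}\psi_j(x))_j$, $\Sigma=\mathrm{diag}(\mu_j)$ and $A=\Sigma(\Sigma+\lambda)^{-1}$. Then $\mathrm{tr}A\asymp D$ and $1/2\le\|A\|\le1$. Let $\Sigma_0=n_0^{-1}\sum_{i\in S_0}\phi(x_i)\phi(x_i)^T$, and let $P$ be the projection onto its range.

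We use the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Suppose the $Z_i$ are i.i.d., centered and self-adjoint, with $\|Z_i\|\le R$ and $\mathbb EZ_i^2\preceq V$. Then, for $t\ge\sqrt{\|V\|/n}+R/(3n)$,
$$\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}Z_i\Big\|>t\Big)\le\frac{C\,\mathrm{tr}V}{\|V\|}\exp\Big(-\frac{nt^2}{2\|V\|+Rt}\Big).$$

Let $\xi_i=(\Sigma+\lambda)^{-1/2}\phi(x_i)$. By C1 and Jensen's inequality, $\mathbb E\exp\{|\xi_i|^2/(c_0\mathrm{tr}A)\}\le2$. Truncate $\xi_i\xi_i^T$ to zero when $|\xi_i|^2>R=4c_0\ell\,\mathrm{tr}A$. With probability $1-o(1)$ no term changes, and the mean changes by $o(1)$ in norm. Apply the inequality with $V=RA$ and $t=\eta'/2$. Since $n_0/R\asymp\ell^2$, with probability $1-o(1)$,
$$(1-\eta')(\Sigma+\lambda)\preceq\Sigma_0+\lambda\preceq(1+\eta')(\Sigma+\lambda).\tag{A.1}$$

Condition on such an $S_0$. Compressing (A.1) by $I-P$ gives $\|(I-P)\Sigma(I-P)\|\le2\eta'\lambda$. Hence the operator
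$$\Gamma=\Sigma^{1/2}P(\Sigma_0+\lambda)^{-1}P\Sigma^{1/2}=\Sigma^{1/2}\{(\Sigma_0+\lambda)^{-1}-\lambda^{-1}(I-P)\}\Sigma^{1/2}$$
satisfies $0\preceq\Gamma\preceq2A$ and $\|\Gamma-A\|\le4\eta'$. Regard $\Gamma$ as an operator on $L^2(\mathbb P_X)$ through the $\psi_j$, and put $e=f_0-g$. Since $\lambda\le\eta'\mu_D$, C2 gives
$$|\langle e,\Gamma e\rangle-L(g)|\le5\eta'L(g)+c_1D^{-2s}.\tag{A.2}$$

Because $s>1/2$, we have $\sum_j|\vartheta_j|\le C$, so $e(x_i)$ is sub-Gaussian. We may therefore replace $e$ by $\bar e=e\,1\{|e|\le C\sqrt\ell\}$. This leaves the sample unchanged with probability $1-o(1)$ and changes $\langle e,\Gamma e\rangle$ by $O(1/N)$. The residuals now have conditional second moments at most $C\ell$.

Let $\chi(x)=(\Sigma_0+\lambda)^{-1/2}P\phi(x)$, and let $W_a$ be the average of $\{\bar e(x_i)+\varepsilon_i\}\chi(x_i)$ over $S_a$. Then $\widehat L=W_1^TW_2$. The two vectors are independent. Their common mean has squared norm $\langle\bar e,\Gamma\bar e\rangle$, and their covariance is at most $(C\ell/n_1)\mathbb E\chi\chi^T$. The nonzero eigenvalues of $\mathbb E\chi\chi^T$ are those of $\Gamma$. Therefore
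$$\mathbb E\widehat L=\langle\bar e,\Gamma\bar e\rangle,\qquad \mathrm{Var}\,\widehat L\le\frac{C\ell}{n_1}\langle\bar e,\Gamma\bar e\rangle+\frac{C\ell^2D}{n_1^2}.$$
By Chebyshev's inequality, $|\widehat L-\mathbb E\widehat L|\le\eta'\mathbb E\widehat L+C\ell\sqrt D/n_1$ with probability at least $0.95$. Combine this with (A.2) and the bound $D^{-2s}+\ell\sqrt D/n_1\le C\ell^4\delta_{N,Q}$. ∎

The next lemma allows a random information matrix, which adaptive requests produce.

**Lemma A.1.** *Let $\widetilde{\mathbb P}_\theta=e^{H(\theta)}\mathbb P_0$ be probability measures for $\theta\in\mathbb R^D$, $|\theta|\le2\rho$. Suppose that on an event $\mathcal G$,*
$$H(\theta)=\theta^TX-\tfrac12\theta^TJ\theta+o(1),\qquad J\preceq hI,$$
*uniformly in $\theta$ and the sample point. Here $X$ and the symmetric matrix $J$ may be random, and $h\ge 0$ is not. Suppose also that $\inf_{|\theta|=\rho}\widetilde{\mathbb P}_\theta(\mathcal G)\to1$ and $h\rho^2/\sqrt D\to0$. Then the total variation distance between $\mathbb P_0$ and the average of $\widetilde{\mathbb P}_\theta$ over $\{\pm\rho/\sqrt D\}^D$ tends to zero.*

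*Proof.* Let $\zeta\sim N(0,I_D)$ be independent of everything else. On $\mathcal G$ put $Z=X+(hI-J)^{1/2}\zeta$, and define
$$M_\theta=1_{\mathcal G}\exp(\theta^TZ-h|\theta|^2/2).$$
Then $\mathbb E_\zeta M_\theta=\{1+o(1)\}1_{\mathcal G}e^{H(\theta)}$. Hence $\mathbb EM_\theta\le1+o(1)$ for $|\theta|\le2\rho$, and the average $\bar M$ of $M_\theta$ over the cube has $\mathbb E\bar M\to1$. Since $M_\theta M_{\theta'}=M_{\theta+\theta'}e^{h\theta^T\theta'}$,
$$\mathbb E\bar M^2\le\{1+o(1)\}\cosh^D(h\rho^2/D)\to1 .$$
Thus $\mathbb E|\bar M-1|\to0$. Integrating out $\zeta$ finishes the proof. ∎

**Setting for Theorem 3.** Fix the random seed of the algorithm. Fix also the responses, with $\max_i|y_i|\le2\sqrt\ell$, which holds with probability $1-o(1)$. Let $v_i\sim N(y_i\theta,I_D)$ be the coordinates $(D,2D]$ of $x_i$, and put $\mu=D^{-b}$.

If $N\le Q/D$, apply Lemma A.1 to the full sample, with $H(\theta)=\sum_i(y_i\theta^Tv_i-y_i^2|\theta|^2/2)$ and $h=4\ell N$. This settles that case. From now on, $\ell^6\rho^2Q/D^{3/2}\to0$. This remains true if $Q$ is increased to $D^{3/2}$, so we may assume $Q/D\to\infty$.

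*A small independent noise.* Let $p\in[N^4,2N^4)$ be a power of two. The coordinates $(p,2p]$ contribute $p^{-b}W$ to $\mathbf K$, where $W$ is an $N\times N$ Wishart matrix with $p$ degrees of freedom. Let $\Xi$ have independent standard normal entries. When $p/N^3\to\infty$, the total variation distance between $W$ and $pI+\sqrt{p/2}\,(\Xi+\Xi^T)$ tends to zero (Jiang and Li, 2015; Bubeck et al., 2016). We make this replacement, so that $\mathbf K$ contains the term $\varsigma(\Xi+\Xi^T)$ with $\varsigma\ge N^{-4b}$.

*Groups of leading features.* Let $q$ be the smallest power of two with $q\ge100b\ell$. Put $k_*=D/(2q^2)$, and call each $k\in\{1,2,4,\dots,k_*\}$ a *level*. Cut the coordinates $(kq^2,2kq^2]$ into $q$ groups of length $r=kq$. Their common eigenvalue is $\nu=(kq^2)^{-b}$. Write group $j$ of $x_i$ as
$$a_i^j+\tau u_i^j,\qquad \tau=1/16,$$
with independent $a_i^j\sim N(0,(1-\tau^2)I_r)$ and $u_i^j\sim N(0,I_r)$. Dependence on $k$ is suppressed. For a set $S$ of points, $a_S^j$ denotes the matrix with columns $a_i^j$, $i\in S$, and similarly for $u_S^j$ and $v_S$.

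The singular values of an $r\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt r$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt r/4$ and use a union bound over at most $N^k$ sets. With probability $1-o(1)$,
$$\sigma_{\min}(a_S^j)\ge\sqrt r/2\qquad\text{for all }k,\ j\text{ and }1\le|S|\le k.\tag{A.3}$$
We fix such $a$'s and all coordinates not mentioned so far. What remains random is the *configuration* $\omega=(v,u,\Xi)$, which has a Gaussian density $p_\theta$.

Let $\Omega_c$ be the event that $\max_{i,l}|\Xi_{il}|\le cN$ and
$$\|u_S^j\|\le c\sqrt r,\qquad\|v_S\|\le c\sqrt D\qquad\text{for all }k,\ j\text{ and }|S|\le k.$$
The same union bound gives $\mathbb P_\theta(\Omega_{3/2})\to1$ uniformly over $|\theta|\le2\rho$. Put $\Omega=\Omega_2$.

*The graph of requests.* Let $G$ be the graph of requested pairs, with loops allowed. Let $\partial i$ be the set of neighbors of $i$. Call $i$ *heavy* if $|\partial i|>k_*$, and *light* otherwise. Put
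$$V_k=\{i:k/2<|\partial i|\le k\},\qquad U_k=\{i:|\partial i|>k/2\},\qquad N_k=4Q/k.$$
Then $|V_k|\le|U_k|\le N_k$, and at most $C\ell^2Q/D$ points are heavy.

An *array* at level $k$ is a matrix $E$ supported on $\{(i,l):i\in V_k,\ l\in\partial i\}$. Its norm is
$$[E]=\gamma^{-1}\max_i\Big(\sum_lE_{il}^2\Big)^{1/2},\qquad \gamma=\tau\nu\sqrt r/2\le1 .$$

*Absorbing an array.* Suppose that the requested entries of $\mathbf K$ have been changed by $E^j+(E^j)^T$, where $E^j$ is an array. For $j\le q$, *step $j$* is the following move. For $i\in V_k$, let $w_i$ be the minimum-norm solution of
$$\tau\nu\langle w_i,a_l^j\rangle=E^j_{il},\qquad l\in\partial i.$$
Put $w_i=0$ for $i\notin V_k$, and replace each $u_i^j$ by $u_i^j-w_i$. Expanding the inner products shows that the remaining change in the requested entries is $E^{j+1}+(E^{j+1})^T$, where
$$E^{j+1}=\mathcal L_jE^j+\mathcal Q_j(E^j,E^j),$$
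$$(\mathcal L_jE)_{il}=-\tau^2\nu\langle w_i,u_l^j\rangle,\qquad \mathcal Q_j(E,E')_{il}=\tfrac12\tau^2\nu\langle w_i,w_l'\rangle .$$
Here $w$ and $w'$ are the solutions for $E$ and $E'$. *Step $q+1$* replaces $\Xi$ by $\Xi-E^{q+1}/\varsigma$, which restores all requested entries exactly.

Each step translates one group of variables by a function of earlier groups. For fixed $G$, any sequence of consecutive steps is therefore a volume-preserving bijection. By (A.3), $|w_i|\le[E^j]$. On $\Omega$ it follows that
$$[\mathcal L_jE]\le[E]/4,\qquad[\mathcal Q_j(E,E)]\le[E]^2/16.\tag{A.4}$$
In particular, $[E^{j+1}]\le[E^j]/2$ whenever $[E^j]\le1$.

Let $\Phi_j(E)$ be the change in the log density of $(u,\Xi)$ caused by steps $j,\dots,q+1$, started from $E^j=E$. Define linear forms $\Lambda_j$ and bilinear forms $B_j$ on arrays by
$$\Lambda_{q+1}(E)=\langle E,\Xi\rangle/\varsigma,\qquad B_{q+1}(E,E')=-\langle E,E'\rangle/(2\varsigma^2),$$
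$$\Lambda_j(E)=\sum_i\langle w_i,u_i^j\rangle+\Lambda_{j+1}(\mathcal L_jE),\qquad B_j(E,E')=-\tfrac12\sum_i\langle w_i,w_i'\rangle+\Lambda_{j+1}(\mathcal Q_j(E,E')).$$
Step $j\le q$ changes the log density by $\sum_i(\langle w_i,u_i^j\rangle-|w_i|^2/2)$. Backward induction then gives the exact identity
$$\Phi_j(E)=\Lambda_j(E)+\sum_{t=j}^{q+1}B_t(E^t,E^t).\tag{A.5}$$

For vectors $\pi,\pi'\in\mathbb R^N$, let $F_{\pi,\pi'}$ be the array with entries $\gamma k^{-1/2}\pi_i\pi_l'$. Define
$$\beta_j=N_k^{-1}\max\Lambda_j(F_{\pi,\pi'}),$$
where the maximum is over $\pi,\pi'\in\{0,\pm1\}^N$ supported on $V_k$ and $U_k$, respectively. Each of these arrays has norm at most one.

Grothendieck's inequality (Krivine, 1979) states that, for a real matrix $(m_{il})$ and vectors $w_i,w_l'$ of norm at most one,
$$\Big|\sum m_{il}\langle w_i,w_l'\rangle\Big|\le2\max_{\pi_i,\pi'_l=\pm1}\sum m_{il}\pi_i\pi_l'.$$
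Applied to $\Lambda_{j+1}(\mathcal Q_j(E,E'))$, it yields
$$|B_j(E,E')|\le\kappa_jN_k[E][E'],\tag{A.6}$$
with $\kappa_j=1/2+\beta_{j+1}/8$ for $j\le q$. The bound also holds for $j=q+1$ with $\kappa_{q+1}=N^{8b}$. Put $d_j=\sum_{t=j}^{q+1}4^{j-t}\kappa_t$. By (A.4)–(A.6), on $\Omega$,
$$|\Phi_j(E)-\Lambda_j(E)|\le d_jN_k[E]^2\qquad\text{whenever }[E]\le1.\tag{A.7}$$
Finally, let $M$ be the maximum of $1+d_1+\beta_1$ over all levels.

**Lemma A.2.** *We have $M\le C\sqrt D$ on $\Omega$. Moreover, there is an event $\mathcal C$ with $\mathbb P_0(\mathcal C^c)\le e^{-Q/D}$ such that $M\le C\ell$ on $\Omega\cap\mathcal C$.*

*Proof.* Let $m_j$ be the least constant with $|\Lambda_j(E)|\le m_jN_k[E]$ for all arrays. On $\Omega$ we have $m_{q+1}\le N^{8b}$ and $m_j\le2\sqrt D+m_{j+1}/4$. Hence
$$\beta_j\le m_j\le3\sqrt D+4^{j-q-1}N^{8b}.$$
Since $2^q\ge N^{8b}$, the first claim follows.

For the second claim, fix $k$, $j$ and two vectors $\pi,\pi'\in\{0,\pm1\}^N$, each with at most $N_k$ nonzero entries. Let $F=\gamma k^{-1/2}\pi\pi'^T$, a matrix that does not depend on $G$. Let $\mathcal A$ be the event that $\pi$ is supported on $V_k$. For $\omega\in\mathcal A$, apply steps $j,\dots,q+1$ to $F_{\pi,\pi'}$, and call the resulting configuration $\omega'$.

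By construction, $\mathbf K(\omega')+F+F^T$ agrees with $\mathbf K(\omega)$ on $G(\omega)$. Running the algorithm on the former matrix therefore recovers $G(\omega)$ from $\omega'$. For each fixed graph the map is a volume-preserving bijection, so $\omega\mapsto\omega'$ is injective and volume preserving on all of $\mathcal A$. Thus
$$\mathbb E_0\big[1_{\mathcal A}\exp\Phi_j(F_{\pi,\pi'})\big]=\int_{\mathcal A}p_0(\omega')\,d\omega\le1 .$$

There are at most $(2N+1)^{2N_k}\le e^{3\ell N_k}$ pairs $(\pi,\pi')$. Let $\mathcal C$ be the event that $\Phi_j(F_{\pi,\pi'})\le4\ell N_k$ for all $k$, all $j$ and all pairs for which $\mathcal A$ occurs. Since $N_k\ge Q/D$, Markov's inequality and a union bound give
$$\mathbb P_0(\mathcal C^c)\le C\ell^2e^{-\ell Q/D}\le e^{-Q/D}.$$
On $\Omega\cap\mathcal C$, (A.7) gives $\beta_j\le4\ell+d_j$. Consequently
$$d_j=\tfrac12+\tfrac18\beta_{j+1}+\tfrac14d_{j+1}\le\ell+\tfrac12d_{j+1}.$$
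Hence $d_1\le2\ell+2^{-q}N^{8b}\le3\ell$ and $\beta_1\le7\ell$. ∎

**Proof of Theorem 3.**

*Step 1: a map that preserves the transcript.* Let $|\theta|\le2\rho$. Replace $v_i$ by $v_i+y_i\theta$ at every light point. This changes the requested entries by the sum over levels of $E+E^T$, where $E=\widehat E+E^\circ$ is the array with
$$\widehat E_{il}=\mu y_i\theta^Tv_l,\qquad E^\circ_{il}=\mu|\theta|^2y_i\alpha_ly_l .$$
At level $k$ we take $\alpha_l=1/2$ for $l\in V_k$, $\alpha_l=1$ for light points of higher level, and $\alpha_l=0$ otherwise. Absorb each array by steps $1,\dots,q+1$, and call the resulting configuration $T_\theta\omega$.

For each fixed $G$, this map is a volume-preserving bijection that preserves the entries of $\mathbf K$ on $G$. It therefore maps $\{\omega:G(\omega)=G\}$ onto itself. So $T_\theta$ is a volume-preserving bijection of the whole space, and it preserves the transcript. Put
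$$e^{H(\theta)}=p_\theta(T_\theta\omega)/p_0(\omega),\qquad\widetilde{\mathbb P}_\theta=e^{H(\theta)}\mathbb P_0 .$$
Then $\widetilde{\mathbb P}_\theta$ is a probability measure, and the transcript has the same law under $\widetilde{\mathbb P}_\theta$ as under $\mathbb P_\theta$. Explicitly,
$$H(\theta)=\sum_{i\text{ heavy}}\big(y_i\theta^Tv_i-\tfrac12y_i^2|\theta|^2\big)+\sum_k\Phi_1(\widehat E+E^\circ).\tag{A.8}$$

*Step 2: quadratic expansion.* Work on $\Omega$. Since $b>1$,
$$\frac{\mu^2D}{\gamma^2}=\frac{4q}{\tau^2}\Big(\frac{kq^2}D\Big)^{2b-1}\le\frac{C\ell^3k}D .$$
It follows that
$$[\widehat E]^2\le\frac{C\ell^4k|\theta|^2}D,\qquad[E^\circ]\le\frac{4\ell\mu\sqrt k\,|\theta|^2}\gamma\le\frac{C\ell^4k|\theta|^2}D.\tag{A.9}$$
Put $e_k^2=C\ell^4k\rho^2/D$ with $C$ large. Then $e_k\le C\ell\rho\to0$. Also $[E]$ and $[\widehat E]$ are at most $e_k$, and $[E^\circ]\le e_k^2$.

Let $\widehat E^j=\mathcal L_{j-1}\cdots\mathcal L_1\widehat E$, which is linear in $\theta$. Induction with (A.4) gives
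$$[E^j]\le2^{1-j}e_k,\qquad[\widehat E^j]\le4^{1-j}[\widehat E],\qquad[E^j-\widehat E^j]\le2^{2-j}e_k^2 .$$
By (A.5) and (A.6),
$$\Phi_1(E)=\Lambda_1(\widehat E)+\Big\{\Lambda_1(E^\circ)+\sum_jB_j(\widehat E^j,\widehat E^j)\Big\}+O(d_1N_ke_k^3).$$
The first term is linear in $\theta$, and the expression in braces is a quadratic form in $\theta$.

The sum in braces is at most $d_1N_k[\widehat E]^2$ in absolute value. The array $E^\circ$ has product form, and $\alpha$ is supported on $U_k$. A bilinear form on a cube is maximized at vertices, so
$$|\Lambda_1(E^\circ)|\le\beta_1N_k\cdot4\ell\mu\sqrt k\,|\theta|^2/\gamma .$$
Now use (A.9) and $N_k=4Q/k$, and sum over the $O(\ell)$ levels. The heavy points contribute $\sum y_i^2\le C\ell^3Q/D$. We obtain from (A.8), on $\Omega$,
$$H(\theta)=\theta^TX-\tfrac12\theta^TJ\theta+R_\theta,\qquad\|J\|\le\frac{CM\ell^5Q}D,\qquad|R_\theta|\le\frac{CM\ell^6\rho^3Q}D,\tag{A.10}$$
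where $X$ and $J$ do not depend on $\theta$.

Let $\mathcal G=\Omega\cap\mathcal C$. On $\mathcal G$, Lemma A.2 gives $\|J\|\le h:=C\ell^6Q/D$ and
$$|R_\theta|\le C\,\frac{\ell^6\rho^2Q}{D^{3/2}}\cdot\ell\rho\sqrt D\to0 .$$
Also $h\rho^2/\sqrt D\to0$. To apply Lemma A.1, it remains to show that $\widetilde{\mathbb P}_\theta(\mathcal G)\to1$ uniformly over $|\theta|=\rho$.

*Step 3: the good event under the alternative.* We first claim that $T_\theta\omega\in\Omega_{3/2}$ implies $\omega\in\Omega$. The matrix $v_S$ moves by at most $2\rho\sqrt{k\ell}\le\sqrt D/2$. So $\omega$ satisfies the bound on $v_S$, which gives $[E^1]\le1$.

Suppose $[E^j]\le1$. Then $u_S^j$ moves by at most $\sqrt k\le\sqrt r/2$. So $\omega$ satisfies the bound on $u_S^j$, and hence $[E^{j+1}]\le[E^j]/2$. At the last step, the entries of $\Xi$ move by at most $2^{-q}/\varsigma\le1$. This proves the claim, and therefore
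$$\widetilde{\mathbb P}_\theta(\Omega)\ge\mathbb P_\theta(\Omega_{3/2})\to1 .$$

Next use (A.10) with the crude bound $M\le C\sqrt D$. On $\Omega$,
$$|2H(\theta)-H(2\theta)|\le C\ell^6\rho^2\sqrt D\;Q/D=o(Q/D),$$
by (4) and $D\ge\ell^8$. Since $\mathbb E_0e^{H(2\theta)}=1$, the Cauchy–Schwarz inequality gives
$$\widetilde{\mathbb P}_\theta(\Omega\setminus\mathcal C)^2\le\mathbb E_0\big[1_\Omega e^{2H(\theta)}\big]\,\mathbb P_0(\mathcal C^c)\le e^{o(Q/D)-Q/D}\to0 .$$
Lemma A.1 now applies. All bounds are uniform in the algorithm and in the variables that were fixed, which completes the proof. ∎

**Proof of Theorem 2.** Take a power of two $D\asymp\min\{N^{2/(4s+1)},Q^{2/(4s+3)}\}$, and put $\rho^2=D^{-2s}\ell^{-7}$. Then $D^{-2s}\asymp\delta_{N,Q}$ and $D^{-2s-1/2}\min\{N,Q/D\}=O(1)$. Since $s>1/2$, (4) holds.

Under $\mathbb P_\theta$ the covariates are Gaussian with covariance $I+\theta\theta^T$. The eigenfunctions are therefore standard Gaussian linear forms. The only eigenvalue that changes is the one in direction $\theta$. It is multiplied by $1+\rho^2\le2$ and has index $D+1$. Moreover $f_0=\rho(1+\rho^2)^{-1/2}\psi_{D+1}$. Thus C1–C3 hold whenever $\rho^2\le(2D)^{-2s}$, and here
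$$L(0)=\rho^2/(1+\rho^2)\ge c\,\delta_{N,Q}\ell^{-7}.$$
Theorem 3 gives the claim about tests. An estimator with remainder $\delta_{N,Q}\ell^{-8}$, thresholded at that value, would be a test with both error probabilities at most $0.1$ for large $N$. So no such estimator exists. ∎

**Proof of Corollary 1.** Take a power of two $D\asymp N^{1/(2s+1)}$ such that $\rho^2=(2D)^{-2s}\ge16AN^{-2s/(2s+1)}$. Let $Q=N^{(4s+3)/(4s+2)}\ell^{-7}$. Theorem 3 applies to a sample of size $2N$, and the alternatives satisfy C1–C3 as shown above.

Withhold the last $N$ responses $\mathbf y=\mathbf f+\boldsymbol\varepsilon$ and run the procedure. Reject if it asks for more than $Q$ entries, or if its predictions $\widehat{\mathbf f}$ satisfy
$$T=2\mathbf y^T\widehat{\mathbf f}-|\widehat{\mathbf f}|^2>N\rho^2/4 .$$
This is a test with budget $Q$.

Under $\mathbb P_\theta$, we have $T=|\mathbf f|^2-|\widehat{\mathbf f}-\mathbf f|^2+2\boldsymbol\varepsilon^T\widehat{\mathbf f}$ and $|\mathbf f|^2=\{1+o_{\mathbb P}(1)\}N\rho^2$. With probability at least $0.9$, $|\widehat{\mathbf f}-\mathbf f|^2\le N\rho^2/16$. On that event $\boldsymbol\varepsilon^T\widehat{\mathbf f}=O_{\mathbb P}(\sqrt N\rho)$, because $\boldsymbol\varepsilon$ is independent of $(\mathbf f,\widehat{\mathbf f})$. Since $N\rho^2\to\infty$, the test rejects with probability at least $0.9-o(1)$. By Theorem 3, the same is true under $\mathbb P_0$.

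Under $\mathbb P_0$, however, $T\le(\mathbf y^T\widehat{\mathbf f})^2/|\widehat{\mathbf f}|^2=O_{\mathbb P}(1)$, with $T=0$ if $\widehat{\mathbf f}=0$. So the procedure must ask for more than $Q$ entries with probability at least $0.9-o(1)$. ∎
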